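# VARIABLE ELIMINATION AND THE SIZE OF BRANCH-AND-BOUND TREES FOR LINEAR BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for linear bilevel programming are considered that branch on the complementarity conditions of the follower's $N$ inequalities and fathom by the linear programming bound or by dual infeasibility. It is shown that with only three follower's variables they may need $N^{\Omega(\log N)}$ nodes, whatever the branching rule. Conversely, $N^{O(\log N)}$ nodes suffice for any fixed number of follower's variables, and $O(N^2)$ for two. The variable elimination of Hansen, Jaumard, and Savard overcomes the lower bound once it is completed by a simple rule: a constraint left without follower's variables receives a zero multiplier. Every branching rule then yields $O(N^n)$ nodes for $n$ follower's variables. On one family with $n$ growing, the smallest tree drops from exponential to linear size.

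**Key words.** bilevel programming, complementarity branching, variable elimination, tree size, lower bounds

**AMS subject classifications.** 90C57, 90C60, 91A65

## 1. Introduction.

In a linear bilevel program a *leader* fixes some variables, and a *follower* answers by solving a linear program whose right-hand side depends on them. The problem is strongly NP-hard (Hansen, Jaumard, and Savard [15]). The standard exact method, from Fortuny-Amat and McCarl [11] and Bard and Moore [3] to the recent solver of Kleinert, Lefebvre, and Schmidt [20], branches on complementarity: either a constraint of the follower is tight, or its multiplier is zero.

The algorithm of [15], called HJS below, also uses each constraint made tight to eliminate a variable of the follower. This looks like bookkeeping, and it is not among the four explanations offered in [15] for the speed of the method. It does, however, create a case that [15] leaves unspecified: after some eliminations, a constraint may contain no follower's variable. One can go on branching on such a constraint, or one can set its multiplier to zero. We call the second option *rule* E. Can a sufficiently good branching rule always make up for the absence of rule E?

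It cannot, and the loss can be measured. Let $n$ be the number of the follower's variables and $N$ the number of the follower's inequalities. Ties are broken in favor of the leader. Subproblems are fathomed by the linear programming bound or by infeasibility of the follower's dual, which covers the tests of [3] and [15]. We prove the following.

(i) Without rule E, there are max-min problems with $n=3$ on which every branching rule needs $N^{(1/8-o(1))\log N}$ nodes, even if the optimal value is known in advance.

(ii) For each fixed $n$, some branching rule always stays within $N^{O(\log N)}$ nodes, and for $n\le2$ within $O(N^2)$. For followers of condition at most $N^{23}$, in the sense of §4.2, the worst case is $N^{\Theta(n\log N)}$ uniformly for $n\ge3$ and $N\ge\max\{n^2,200n\}$.

(iii) With rule E, every branching rule gives $O(N^n)$ nodes. Moreover, there are problems with $n=2k$ and $N=5k$ that can be solved with $3k$ leaves using rule E, and need $2^k$ leaves without it.

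Thus complementarity branching is superpolynomial on a class of problems long known to be polynomially solvable, and a rank computation repairs it.

Definitions and earlier work occupy §2, the lower bound §3, and the upper bounds §4. The exponential gap is exhibited in §5, and the two schemes are compared in §6. Logarithms written $\log$ are to base 2.

## 2. Formulation.

We write the linear bilevel program (LBP) as

$$\max_{x,y}\ c^1x+d^1y \tag{1}$$

subject to

$$A^1x+B^1y\le b^1,\qquad x\ge0, \tag{2}$$

$$y\in\arg\max\{dy' : Ax+By'\le b\}. \tag{3}$$

Here $y\in\mathbb R^n$, and the $N$ rows $B_i$ of $B$ include those of the sign constraints $y\ge0$. In the notation of [15], $n=n_2$ and $N=m_2+n_2$. The polyhedron defined by all the linear constraints is assumed bounded. The optimal value is $z^*$, with $z^*=-\infty$ if there is no solution.

Let $U=\{u\ge0: uB=d\}$ be the follower's dual polyhedron. A pair $(x,y)$ satisfying (3) is called *rational*. A pair with $Ax+By\le b$ is rational if and only if the support of some $u\in U$ consists of tight constraints. This $u$ may be taken to be a vertex of $U$, and the rows in its support are then linearly independent.

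As in [15], a boolean variable $\alpha_i$ is attached to the $i$th constraint of the follower. The value 1 makes the constraint tight, and the value 0 imposes $u_i=0$. A *node* is a pair $(S,F)$ of disjoint sets, the indices fixed at 1 and at 0, respectively. The other indices are *free*.

The leader's relaxation LR$(S)$ maximizes (1) subject to (2) and $Ax+By\le b$, with equality on $S$. Its value is $z_L(S)$, or $-\infty$ if it is infeasible. Put $U(F)=\{u\in U: u_i=0 \text{ for } i\in F\}$. The node is *closed* if

$$z_L(S)\le z^*\qquad\text{or}\qquad U(F)=\emptyset, \tag{4}$$

and *open* otherwise.

A *complementarity tree* has root $(\emptyset,\emptyset)$. Each internal node $(S,F)$ has two children, $(S\cup\{i\},F)$ and $(S,F\cup\{i\})$, for some free $i$, and all leaves are closed. The *size* of a tree is its number of leaves. Since (4) uses $z^*$, lower bounds on size hold for all heuristics and all orders of exploration.

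For a direction $v$ with $dv>0$, let $I(v)=\{i:B_iv>0\}$. We call $I(v)$ a *relation*; it stands for the condition $\sum_{i\in I(v)}\alpha_i\ge1$. The logical relations of [15, Thm. 4.1] come from coordinate directions. Those derived after eliminations come from directions with $B_iv=0$ for $i\in S$.

**LEMMA 2.1.** (i) *If $F$ contains a relation, then $U(F)=\emptyset$.*

(ii) *The set $S$ meets every relation if and only if it contains the support of a point of $U$. In that case all feasible solutions of* LR$(S)$ *are rational, and $z_L(S)\le z^*$.*

(iii) *A tree with $|S|\le t$ at every leaf has size at most $\sum_{j\le t}\binom Nj\le e^n(N/n)^t$.*

*Proof.* If $u\in U$ and $dv>0$, then $uBv>0$, so the support of $u$ meets $I(v)$. This gives (i). Part (ii) follows from Farkas' lemma and complementary slackness. For (iii), distinct leaves have distinct sets $S$, as they disagree on the index at which their paths part. Finally,
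$$\sum_{j\le t}\binom Nj\le (N/n)^t(1+n/N)^N\le e^n(N/n)^t.\qquad\square$$

The algorithm of Bard and Moore generates a complementarity tree. The tests of HJS fit the same pattern:

- A subproblem whose relaxation has a rational optimum satisfies the first condition in (4).
- A violated relation, or infeasibility of the dual of the reduced follower's problem, implies the second.
- Fixing a variable by a penalty or by a relation is a branching with one closed child.
- Multiple branching, and fathoming by the penalties of a relation, are chains of ordinary branchings.

Each subproblem accounts for at most $N$ such branchings. Hence a run without rule E that examines $\nu$ subproblems yields a complementarity tree of size at most $N\nu+1$.

Related work falls into four groups.

(i) *Few follower's variables.* LBP is polynomially solvable for fixed $n$ by enumeration of bases (Liu and Spencer [22], Deng [8]), and is W[P]-complete with parameter $n$ (Buchheim and Duer [6]). Like these algorithms, rule E rests on the fact that basic dual solutions suffice. Grossmann and Floudas [13] used a related constraint on the number of active constraints.

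(ii) *Large trees in integer programming* (Jeroslow [16]; Dey, Dubey, and Molinaro [9]). Mixed 0–1 programs can be recast as bilevel ones (Audet et al. [2]), but at the cost of one follower's variable per binary variable. We know of no earlier superpolynomial lower bound for fixed $n$.

(iii) *Decision trees for boolean functions.* The frequency rule of §4.2 adapts an idea of Ehrenfeucht and Haussler [10] and of Fredman and Khachiyan [12]. Jukna et al. [17] showed that decision trees can be quasi-polynomially larger than both normal forms. Our counting of leaves is in the spirit of Prover–Delayer games (Beyersdorff, Galesi, and Lauria [4]).

(iv) *Linear programming with restricted access to the data.* Recursively nested planar configurations underlie the streaming and communication lower bounds of Chan and Chen [7], Kane et al. [18], and Assadi, Karpov, and Zhang [1]. Lemma 3.1 is an explicit version of that idea. The centroid rule of §4.2 adapts the method of Levin [21], as Blikstad et al. [5] did for matching.

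## 3. Complexity.

### 3.1. A planar configuration.

Let $\rho=1/10$ and $h\ge1$. For $\sigma\in\{-1,1\}^h$ put $a_j(\sigma)=\sum_{i=1}^{j}\rho^{i-1}\sigma_i$, with $a_0(\sigma)=0$. Define a line and a point on it by

$$L_\sigma(\xi)=\sum_{i=1}^h(-\rho)^{i-1}\sigma_i\bigl(\xi-a_{i-1}(\sigma)\bigr),\qquad \xi_\sigma=a_h(\sigma),\qquad \eta_\sigma=L_\sigma(\xi_\sigma). \tag{5}$$

The point of $\tau$ lies above the line of $\sigma$ when the two vectors first differ in an odd position, and below it when they first differ in an even one.

**LEMMA 3.1.** *If $\sigma$ and $\tau$ first differ in position $j$, then*
$$(-1)^{j-1}\bigl(\eta_\tau-L_\sigma(\xi_\tau)\bigr)>\rho^{2j-2}.$$

*Proof.* Expand $(-1)^{j-1}(L_\tau(\xi_\tau)-L_\sigma(\xi_\tau))$ by (5). The terms with $i<j$ cancel. Write $a=a_{j-1}(\sigma)=a_{j-1}(\tau)$, and note that $\sum_{i>j}\rho^{i-1}\le\rho^{j-1}/9$. The terms with $i=j$ contribute
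$$2\rho^{j-1}\tau_j(\xi_\tau-a)\ge\tfrac{16}{9}\rho^{2j-2}.$$
For $i>j$, the numbers $\xi_\tau$, $a_{i-1}(\sigma)$, and $a_{i-1}(\tau)$ are all within $\frac{10}{9}\rho^{j-1}$ of $a$. So the remaining terms of the two sums have total absolute value at most
$$2\cdot\tfrac19\rho^{j-1}\cdot\tfrac{20}{9}\rho^{j-1}=\tfrac{40}{81}\rho^{2j-2}.$$
Since $\frac{16}{9}-\frac{40}{81}>1$, the result follows. □

Let $\delta=\rho^{2h}$. For $\varepsilon=\pm1$, define a row vector $B_{\sigma,\varepsilon}\in\mathbb R^3$ by the identity
$$B_{\sigma,\varepsilon}\,(\xi,\eta,1)^T=\varepsilon\bigl(L_\sigma(\xi)-\eta\bigr)+\delta .$$
Its entries are integer multiples of $\delta$ of absolute value at most 2. Put $v_\tau=(\xi_\tau,\eta_\tau,1)^T$. Then

$$B_{\sigma,1}+B_{\sigma,-1}=(0,0,2\delta), \tag{6}$$

and, by Lemma 3.1,

$$B_{\sigma,\varepsilon}v_\tau<0\quad\text{if $\sigma$ and $\tau$ first differ in position $j$ and } \varepsilon=(-1)^{j-1}. \tag{7}$$

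Moreover, $|\xi_\tau|\le\frac{10}9$ and $|L_\sigma(\xi_\tau)|\le\frac{10}{9}\cdot\frac{20}{9}<\frac52$ for all $\sigma$ and $\tau$. Therefore

$$\|v_\tau\|_\infty<\tfrac52,\qquad |B_{\sigma,\varepsilon}v_\tau|<6. \tag{8}$$

### 3.2. Lower bounds.

Let $r\ge2$ and $h=4r$. The leader controls $w\in[1,2]^3$ and one variable $x_{\sigma,\varepsilon}\in[0,1]$ for each row above. The follower controls $y\in\mathbb R^3$. Consider the problem

$$\max_{x,w}\ \min_y\ (w_3-y_3) \tag{9}$$

subject to

$$B_{\sigma,\varepsilon}(y-w)\le x_{\sigma,\varepsilon}\qquad\text{for all }\sigma,\varepsilon, \tag{10}$$

$$0\le y_1,y_2,y_3\le3. \tag{11}$$

This is an LBP with $d=(0,0,1)$ in which no first-level constraint involves $y$. Its value is 0. Indeed, $y=w$ is always feasible, and for $x=0$ identity (6) forces $y_3\le w_3$.

Let $P(r,g)$ consist of $g$ copies of (9)–(11) on disjoint variables, with the objective functions added. It has $n=3g$, $N=g(2^{4r+1}+6)$, and $z^*=0$. Its coefficients have $O(\log N)$ digits.

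**THEOREM 3.2.** *Every complementarity tree for $P(r,g)$ has size at least $\lfloor4^r/r\rfloor^{rg}$.*

*Proof.* Let $K=\lfloor 4^r/r\rfloor$. For each copy choose numbers $t_1,\dots,t_r\in\{0,\dots,K-1\}$. We associate a path from the root with each of these $K^{rg}$ choices.

Each copy keeps a string $\pi$ of signs, initially empty. The copy is in *round* $\ell\le r$ while $\pi$ has length $2\ell-2$, and is *finished* when $\pi$ has length $2r$. Its constraint $(\sigma,\varepsilon)$ is *current* if $\sigma$ begins with $\pi$. When the tree branches on a constraint $i$, the path continues as follows.

(a) If $i$ is a bound (11), take $\alpha_i=0$.

(b) If $i$ is a constraint (10) of a finished copy, take $\alpha_i=1$.

(c) If $i$ is a noncurrent constraint (10) of an unfinished copy, take $\alpha_i=0$.

(d) Let $i=(\sigma,\varepsilon)$ be a current constraint of a copy in round $\ell$. On the first $t_\ell$ such occasions in this round, take $\alpha_i=0$. On the next one take $\alpha_i=1$, and end the round by appending two signs to $\pi$:
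$$(-\sigma_{2\ell-1},\,1)\ \text{ if }\varepsilon=1,\qquad (\sigma_{2\ell-1},\,-\sigma_{2\ell})\ \text{ if }\varepsilon=-1.$$

We claim that a node $(S,F)$ on the path is open as long as some copy is unfinished.

First consider the dual. In any copy, a current constraint has been current ever since the root, so it can have entered $F$ only through (d). Thus at most $r(K-1)\le4^r-2$ current constraints are in $F$. At least $2^{h-2r}=4^r$ vectors $\sigma$ begin with $\pi$, so two of them have neither of their constraints in $F$. Give these four constraints the multiplier $1/(4\delta)$, and the other constraints of the copy the multiplier 0. Doing so in every copy yields, by (6), a point of $U(F)$.

Next consider LR$(S)$. Take an unfinished copy and a vector $\tau$ beginning with its string $\pi$. Each constraint $(\sigma,\varepsilon)\in S$ of this copy ended some round $\ell$. By (d), $\sigma$ and $\tau$ first differ in position $2\ell-1$ if $\varepsilon=1$, and in position $2\ell$ if $\varepsilon=-1$. Hence $B_{\sigma,\varepsilon}v_\tau<0$ by (7).

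Set $w=(\frac32,\frac32,\frac32)^T$ in all copies. Set $y=w-v_\tau/12$ in the chosen copy and $y=w$ in the others. For each constraint $i$ of type (10) put
$$x_i=1\ \text{ if } i\in F,\qquad x_i=\max\{0,\,B_i(y-w)\}\ \text{ otherwise.}$$
By (8) this point is feasible. The set $S$ contains no bound, and $B_i(y-w)\ge0$ for $i\in S$, so all constraints of $S$ are tight. The objective value is $1/12>z^*$. This proves the claim.

Consequently, all copies are finished when the path reaches a leaf. The leaf then determines the numbers chosen. Indeed, the first $r$ branches $\alpha_i=1$ of a copy delimit its rounds and determine its strings $\pi$, and $t_\ell$ is the number of current constraints fixed at 0 during round $\ell$. So the $K^{rg}$ leaves are distinct. □

**COROLLARY 3.3.** *There are* LBPs *with three follower's variables and at most $N$ follower's constraints for which every complementarity tree has size at least $N^{(1/8-o(1))\log N}$. For $n\ge3$ and $N\ge200n$, there are* LBPs *with at most $n$ follower's variables and at most $N$ follower's constraints for which the logarithm of the size is at least $\frac{1}{245}\,n\log^2(N/n)$.*

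*Proof.* Take $g=\lfloor n/3\rfloor\ge n/5$, and the largest $r$ with $g(2^{4r+1}+6)\le N$. As $N\ge200n$, we have $r\ge2$. For $n=3$ we have $r=\frac14\log N-O(1)$, and the logarithm of the size is at least $r(2r-\log r-1)$. In general $N/n<2^{4r+6}\le2^{7r}$ and $\lfloor4^r/r\rfloor\ge2^r$. So the logarithm of the size is at least $gr^2\ge\frac n5\bigl(\frac17\log(N/n)\bigr)^2$. □

Two common devices link the primal and dual variables. Let $s_i$ denote the slack of constraint $i$. The mixed-integer formulation of [11] uses

$$s_i\le M_i(1-\alpha_i),\qquad u_i\le M_i'\alpha_i,\qquad 0\le\alpha_i\le1. \tag{12}$$

We assume that $M_i$ bounds $s_i$ on the feasible set of LR$(\emptyset)$, and that $M_i'$ bounds $u_i$ on the vertices of $U$. The inequality of Kleinert et al. [19] is

$$dy\ge\sum_i\beta_iu_i, \tag{13}$$

where $\beta_i$ is a lower bound, on the feasible set of LR$(S)$, for the $i$th component of $b-Ax$ in (3).

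**COROLLARY 3.4.** *Theorem 3.2 remains true if nodes may also be closed by the relaxation that combines* LR$(S)$, *$u\in U(F)$, (12), and (13), with $\alpha_i$ fixed on $S\cup F$.*

*Proof.* Use the primal and dual points constructed in the proof of Theorem 3.2. Put $\alpha_i=\frac12$ on the free constraints (10), and $\alpha_i=0$ on the free bounds. For a constraint (10), the choice $x_i=1$, $y=w$ shows that $M_i\ge1$. Also $M_i'\ge1/(2\delta)$, since by (6) one pair of rows in each copy supports a vertex of $U$. The free constraints (10) have $s_i\le\frac12$ by (8), and all multipliers are at most $1/(4\delta)$. Hence (12) holds.

All points with $x=0$ and $y=w$ are feasible for LR$(S)$, and the second entry of each row in (10) is $\pm1$. For these rows, therefore, $\beta_i\le B_i(\frac32,\frac32,\frac32)^T-\frac12$. It follows that
$$\sum_i\beta_iu_i\le\tfrac32g-\frac{g}{2\delta}<\tfrac32g-\tfrac1{12}=dy.\qquad\square$$

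All constraints of $F$ are slack at the primal point used above. So reading $\alpha_i=0$ as a strict inequality, as in [15], does not close these nodes either.

## 4. Algorithms.

### 4.1. The elimination rule.

Suppose the equations in $S$ have been used to eliminate follower's variables. A free constraint $i$ then contains no such variable exactly when $B_i$ lies in the span of the rows indexed by $S$. Let $D(S)$ be the set of these free indices. Rule E adds $D(S)$ to $F$. Only multipliers are affected: the constraints stay in LR$(S)$ and may be tight.

An *elimination tree* is defined like a complementarity tree, except that rule E is applied at each node before testing (4) or branching.

ALGORITHM E

Start with the node $(\emptyset,\emptyset)$ and $z_{\rm opt}=-\infty$. Treat the pending nodes, in any order, as follows.

a. *Elimination.* Add $D(S)$ to $F$.

b. *Feasibility test.* If $U(F)=\emptyset$, fathom the node.

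c. *Optimality test.* Solve LR$(S)$. If $z_L(S)\le z_{\rm opt}$, fathom the node.

d. *Resolution test.* If the solution found is rational, record it, set $z_{\rm opt}=z_L(S)$, and fathom the node.

e. *Branching.* Otherwise branch on any free index.

As seen in §2, the relations, penalties, and multiple branching of HJS are combinations of steps b–e. They may therefore be used freely.

**THEOREM 4.1.** *For every branching rule, Algorithm* E *solves* LBP *with an elimination tree of size at most $\sum_{j\le n}\binom Nj$. Moreover, every complementarity tree can be turned into an elimination tree that is no larger.*

*Proof.* If a node passes step b and has no free index, then $S$ contains the support of a point of $U$. By Lemma 2.1(ii) the node is fathomed in step c or d. So step e can always be carried out. By step a the rows in $S$ stay independent, whence $|S|\le n$. Distinct leaves have distinct sets $S$, and the bound follows.

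Clearly $z_{\rm opt}\le z^*$ throughout. If LBP is feasible, take an optimal solution and a vertex $u$ of $U$ whose support is tight there. Follow the path that sets $\alpha_i=1$ exactly when $u_i>0$. Along it, $S$ lies in the support of $u$. The rows of this support are independent, so $D(S)$ never meets it, and $u\in U(F)$ at every node of the path. The last node is therefore fathomed in step c or d, after which $z^*\le z_L(S)\le z_{\rm opt}$.

For the last assertion, traverse the given tree from the root, applying rule E. Replace each branching on an index already in $F$ by its subtree $\alpha_i=0$. The surviving leaves keep their sets $S$, and their sets $F$ can only grow, so they remain closed. □

### 4.2. Branching rules.

We now return to trees without rule E and show how far the bounds of §3 can be matched. Only tree size is at issue, not the cost of choosing the branching index. Branching takes place at open nodes only.

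**THEOREM 4.2.** *If $n\le2$, there is a complementarity tree of size at most $1+N+\binom N2$.*

*Proof.* If $d=0$, the root is closed. Otherwise write the solutions of $dv=1$ as an affine function $v(\theta)$ of $\theta\in\mathbb R$, constant if $n=1$. Each condition $B_iv(\theta)\le0$ is always true, never true, a lower bound $\theta\ge\theta_i$, or an upper bound $\theta\le\theta_i$.

Branch in turn on the conditions that are never true. Each child $\alpha_i=1$ is closed by Lemma 2.1(ii). Continue along the branches $\alpha_i=0$ with the lower bounds, in order of decreasing $\theta_i$. If all are fixed at 0, then $F$ contains $I(v(\theta))$ for all sufficiently negative $\theta$, and the node is closed.

At the child $\alpha_i=1$ of a lower bound, branch in turn on the upper bounds with $\theta_j<\theta_i$. Each child $\alpha_j=1$ is closed by Lemma 2.1(ii). If all are fixed at 0, then $F$ contains $I(v(\theta_i))$, and the node is closed. Thus $|S|\le2$ at every leaf, and Lemma 2.1(iii) applies. □

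Let $R$ be the family of relations that are minimal under inclusion, and $R(S)$ the family of those disjoint from $S$. By Lemma 2.1(ii), $R(S)\neq\emptyset$ at every open node.

*Frequency rule.* Branch on a free index belonging to the largest number of members of $R(S)$.

**THEOREM 4.3.** *Under the frequency rule, $|S|\le1+n^2\ln(eN/n)$ at every leaf.*

*Proof.* We first bound $|R|$. For $I\in R$, the polyhedron
$$\{v: dv=1,\ B_iv\le0\text{ for } i\notin I\}$$
is nonempty. By minimality of $I$, all its points satisfy $I(v)=I$. A minimal face of this polyhedron has the form $\{v:dv=1,\ B_jv=0\text{ for }j\in J\}$ with $|J|\le n-1$. The set $J$ determines $I$, so $|R|\le\sum_{j<n}\binom Nj\le(eN/n)^n$.

At an open node, $U(F)$ has a vertex, whose support has at most $n$ elements. This support meets every member of $R(S)$, necessarily at a free index. Hence the chosen index belongs to at least $|R(S)|/n$ members. A branch $\alpha_i=1$ thus multiplies $|R(S)|$ by at most $1-1/n$. So at an open node
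$$1\le |R(S)|\le(eN/n)^ne^{-|S|/n},$$
that is, $|S|\le n^2\ln(eN/n)$. A leaf has at most one more index in $S$ than its parent. □

The dependence on $n$ can be improved when the data are well scaled. Say that the follower has *condition at most* $\Delta$, where $\Delta\ge1$, if the following hold.

(i) The vector $d$, the rows $B_i$, and the vertices of $U$ have $\ell_1$-norm at most $\Delta$.

(ii) Each member of $R$ equals $I(v)$ for some $v$ with $dv=1$ and $\|v\|_\infty\le\Delta$.

For such a follower, let
$$Q(S)=\Bigl\{v:\ \|v\|_\infty\le2\Delta,\ \ dv\ge\tfrac12,\ \ B_iv\le\tfrac1{4\Delta}\text{ for }i\in S\Bigr\}.$$

*Centroid rule.* Branch on a free index maximizing $B_i\bar v$, where $\bar v$ is the centroid of $Q(S)$.

**THEOREM 4.4.** *If the follower has condition at most $\Delta$, then under the centroid rule $|S|\le1+7n\ln(2\Delta)$ at every leaf.*

*Proof.* At an open node, take a member of $R(S)$ and its direction $v$ from (ii). The cube of side $1/(2\Delta^2)$ centered at $v$ lies in $Q(S)$. On the other hand, $Q(\emptyset)$ lies in a cube of side $4\Delta$. Hence

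$$\operatorname{vol}Q(S)\ge(2\Delta)^{-3n}\operatorname{vol}Q(\emptyset)>0. \tag{14}$$

Let $u$ be a vertex of $U(F)$, and hence of $U$. Since $uB\bar v=d\bar v\ge\frac12$ and $\|u\|_1\le\Delta$, some $i$ in the support of $u$ has $B_i\bar v\ge1/(2\Delta)$. This index is in neither $S$ nor $F$. So the chosen index $i$ also satisfies this inequality, and $Q(S\cup\{i\})$ lies on one side of a hyperplane through $\bar v$.

By Grünbaum's theorem [14], either side of a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. With (14), every open node satisfies
$$|S|\,\ln\frac e{e-1}\le3n\ln(2\Delta).$$
As $\ln\frac e{e-1}>\frac37$, the result follows. □

## 5. An example.

By Theorem 4.3, the gain from rule E is at most quasi-polynomial for fixed $n$. The next example shows that it can be exponential in general.

Let $k\ge2$. The leader chooses $x_0,x_j,x_j'\in[0,1]$ with $x_j+x_j'\ge1$ for $j=1,\dots,k$. The follower chooses $y_j,y_j'\ge0$. Writing $\bar y=\frac1k\sum_j(y_j+y_j')$, consider

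$$\max_x\ \min_y\ (-x_0-\bar y) \tag{15}$$

subject to, for $j=1,\dots,k$,

$$(p_j)\quad y_j\le x_j,\qquad\quad (q_j)\quad y_j'\le x_j',\qquad\quad (m_j)\quad y_j+y_j'-\bar y\le x_0. \tag{16}$$

Here $n=2k$ and $N=5k$. The follower can always reach $\bar y=1$ with $y_j=x_j$ and $y_j'=1-x_j$. No larger value is possible when $x_0=0$, $x_j=1$, and $x_j'=0$. Thus $z^*=-1$.

**THEOREM 5.1.** *Problem (15)–(16) has an elimination tree of size $3k$, whereas each of its complementarity trees has size at least $2^k$.*

*Proof.* The coordinate directions of $y_j$ and $y_j'$ give the relations $\{p_j,m_j\}$ and $\{q_j,m_j\}$. These are the relations that HJS finds at the root.

The rows of $m_1,\dots,m_k$ sum to zero. A nontrivial combination of the first $k-1$ of them has the form $(a,a)$, where $a\in\mathbb R^k$ is nonzero and has sum zero. Such an $a$ has at least two nonzero entries. Hence the rows of $m_1,\dots,m_{k-1},p_j,q_j$ are independent for every $j$, and the branchings below are permitted.

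Branch on $m_1,\dots,m_{k-1}$ in turn, continuing each time at the child with value 1. This produces $k$ pending nodes, the $j$th of which has $m_j\in F$. For $j<k$ this results from branching, and for $j=k$ from rule E. At the $j$th node branch on $p_j$, and at its child with value 1 branch on $q_j$. Both children with value 0 are closed by the relations above. At the remaining child,
$$x_0+\bar y\ge y_j+y_j'=x_j+x_j'\ge1,$$
so $z_L(S)\le-1$. The tree has $3k$ leaves.

Now take any complementarity tree and any $\omega\in\{0,1\}^k$. Follow the branch with value 1 for all constraints $m_j$ and all sign constraints. For whichever of $p_j,q_j$ is met first, follow the value $\omega_j$. For the other one, follow the value 0.

Suppose that at some node of this path $p_j$ and $q_j$ are both free, for some $j$. Give the multiplier 1 to $p_j$, $q_j$, and all $m_i$ with $i\ne j$, and the multiplier 0 to the other constraints. Every component of $uB$ is then $1-(k-1)/k=1/k$, so $u\in U(F)$.

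For the primal, put $y=y'=0$ and $x_0=0$. Put $x_i=0$ if $p_i\in S$, put $x_i'=0$ if $q_i\in S$, and set the other leader's variables to 1. At most one of $p_i,q_i$ is in $S$, so this point is feasible for LR$(S)$. Its value is $0>z^*$, and the node is open.

The path therefore meets all $k$ pairs before it ends, and its leaf determines $\omega$. □

## 6. Comparison of the two schemes.

Consider all LBPs with at most $n$ follower's variables and at most $N$ follower's constraints. Let $T(n,N)$ be the maximum, over these problems, of the size of a smallest complementarity tree. Let $T'(n,N)$ be the same maximum over the problems whose follower has condition at most $N^{23}$.

**THEOREM 6.1.** *We have $T(2,N)=O(N^2)$, and $T(n,N)=N^{\Theta(\log N)}$ for each fixed $n\ge3$. More precisely, for $n\ge3$ and $N\ge200n$,*
$$\tfrac1{245}\,n\log^2(N/n)\le\log T(n,N)\le C\,n^2\log^2(N/n),$$
*where $C$ is an absolute constant. If in addition $N\ge n^2$, then $T'(n,N)=N^{\Theta(n\log N)}$, again with absolute constants.*

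*Proof.* The bounds on $|S|$ in §4.2 are nondecreasing in $n$ and $N$ for $n\le N$. The assertions on $T$ thus follow from Corollary 3.3, Theorems 4.2 and 4.3, and Lemma 2.1(iii). The upper bound on $T'$ follows in the same way from Theorem 4.4. Since $N\ge n^2$ gives $\log(N/n)\ge\frac12\log N$, it remains to check that $P(r,g)$ has condition at most $N^{23}$.

The entries of $B$ and $d$ are multiples of $\delta$ of absolute value at most 2, and $\delta^{-1}=10^{8r}\le N^7$. By Cramer's rule, the inverse of a nonsingular matrix of order at most 3 with such entries has entries of absolute value at most $8\delta^{-3}\le 8N^{21}$. A vertex of $U$ consists of one vertex for each copy, so its $\ell_1$-norm is at most $24gN^{21}\le N^{23}$.

Let $I(v)\in R$. The part of $v$ in some copy has a positive objective value. By minimality, setting the other parts to zero leaves $I(v)$ unchanged. Within that copy, $v$ may be replaced by a basic solution of the equations defining a minimal face, as in the proof of Theorem 4.3. Then $dv=1$ and $\|v\|_\infty\le8N^{21}$. □

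Table 1 collects the results, under the restrictions on $n$ and $N$ stated in Theorem 6.1.

TABLE 1. *Tree sizes. The first three lines give the worst case over each class.*

| Problems | Without rule E, best branching rule | With rule E |
|---|---|---|
| $n\le2$ | $O(N^2)$ | $O(N^2)$, any branching rule |
| fixed $n\ge3$ | $N^{\Theta(\log N)}$ | $O(N^n)$, any branching rule |
| condition at most $N^{23}$ | $N^{\Theta(n\log N)}$ | at most $(eN/n)^n$, any branching rule |
| problem (15)–(16) | at least $2^{N/5}$ | at most $3N/5$, best branching rule |

Three limitations should be noted.

(i) The separation for $n=3$ is asymptotic. The bound of Theorem 3.2 overtakes that of Theorem 4.1 only for $N$ of about $2^{33}$, although the gap in §5 appears from $k=4$ on. The effect of rule E on practical instances has not been tested.

(ii) The lower bounds apply to the tests (4) and, for $P(r,g)$, to the relaxation of Corollary 3.4. They do not cover arbitrary cuts or preprocessing. For instance, the inequality $y_3\ge w_3$ holds for all rational solutions of (9)–(11) and closes the root.

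(iii) Without a bound on the condition, a factor of order $n$ separates the two estimates of $\log T(n,N)$. Closing this gap remains open.
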